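\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\jp}[1]{\langle #1\rangle}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Optimal convergence order of modified EM schemes]{Leading error and optimal convergence order of modified EM schemes for non-dissipative SDEs with measurable drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bao, Hao and Ren proved a uniform-in-time quasi-Wasserstein bound for modified Euler--Maruyama schemes under a Lyapunov condition. For a drift with an $\alpha$-H\"older part, their bound has order $\alpha/2$. We allow any Borel drift of polynomial growth and identify the leading term of the error, uniformly in time: the scheme behaves as if an explicit vector field, quadratic in the increments of the drift, had been added to its drift. Two consequences follow. First, up to logarithms, their truncated scheme has order $\min\{1/2+\alpha,1\}$. This exponent is exact, and for the asymptotic bias mean-square H\"older continuity suffices. Second, subtracting the vector field gives a scheme with Gaussian increments and three drift evaluations per step whose error is $O(\delta\log^2(1/\delta))$, uniformly in time, without any regularity of the drift. We also show that no stable modification of the drift attains an order larger than one in general.
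\end{abstract}

\maketitle

\section{Background and main results}

An explicit scheme for an SDE with a super-linear drift has to modify the drift, for instance by taming \cite{HJK} or by truncation \cite{Mao}. The long-time accuracy of such modified Euler--Maruyama (EM) schemes is well understood when the drift is regular. Reflection couplings \cite{Eb,EGZ} made it possible to replace global contractivity by dissipativity at infinity or by a Lyapunov condition, and coupling methods were carried over to modified schemes in \cite{BMW}. For smooth coefficients, \cite{LWWZ} bounds the bias at step size $\delta$ by $C\delta|\log\delta|$. Tamed Langevin algorithms with locally Lipschitz gradients and with non-smooth potentials are studied in \cite{LN} and \cite{LMS}, respectively.

Our starting point is the work of Bao, Hao and Ren \cite{BHR}. They assume a Lyapunov condition, and their drift $b$ is the sum of a one-sided Lipschitz part and an $\alpha$-H\"older part. Their main result \cite[Theorem 1.2]{BHR} bounds the error of a scheme with modified drift $b^{(\delta)}$ by a discounted time integral of a weighted expectation of
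\begin{equation}\label{old}
\big|b(X^{(\delta)}_s)-b^{(\delta)}(X^{(\delta)}_{s_\delta})\big|,\qquad s_\delta:=\lfloor s/\delta\rfloor\delta .
\end{equation}
For a truncated and a tamed scheme they deduce the order $\alpha/2$ \cite[Theorem 1.6]{BHR}.

More is known for the plain EM scheme with a bounded drift on a finite horizon. Bencheikh and Jourdain \cite{BJ} proved order $1/2$ in total variation for measurable drifts. They obtained order one up to a logarithm if $\dv b\in L^r$ with $r\ge d$, or if $d=1$ and $b$ has bounded variation. For $\alpha$-H\"older drifts, every order below $(1+\alpha)/2$ holds in the strong sense \cite{DGL}, and in the weak sense also for multiplicative noise \cite{Ho}. Recently Jourdain and Menozzi \cite{JM} reached the weak order $\min\{1/2+\alpha,1\}$ for test functions as regular as the drift. These results are upper bounds, and for a general Borel drift none of them goes beyond order $1/2$.

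This leaves two questions. What is the actual error of a modified scheme when the drift is rough? And can the freedom in the choice of $b^{(\delta)}$, which \cite{BHR} uses for stability, be used to remove that error? We answer both, uniformly in time and for super-linear Borel drifts.

For smooth coefficients the corresponding answers are the error expansion of Talay and Tubaro \cite{TT}, weak backward error analysis \cite{DF}, and integrators built on modified equations \cite{ACVZ}. Our results are counterparts of these ideas for a drift without derivatives. The proof uses the perturbed test function method \cite{PSV}, and Duhamel formulas in the manner of \cite{BJ,JM}.

\subsection{Non-asymptotic convergence bound: measurable drifts}
Consider the SDE on $\R^d$
\begin{equation}\label{sde}
\dd X_t=b(X_t)\,\dd t+\dd W_t ,
\end{equation}
with generator $\mathscr L=\frac12\Delta+b\cdot\nabla$ and semigroup $(P_t)_{t\ge0}$. For $\delta\in(0,1/4]$ consider the scheme
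\begin{equation}\label{em}
\dd X^{(\delta)}_t=b^{(\delta)}\big(X^{(\delta)}_{t_\delta},\xi_{\lfloor t/\delta\rfloor}\big)\,\dd t+\dd W_t .
\end{equation}
Here $b^{(\delta)}$ is measurable, and $\xi_0,\xi_1,\dots$ are independent copies of a random variable $\xi$, independent of $W$ and of the initial value. When $b^{(\delta)}$ does not depend on $\xi$, \eqref{em} is the scheme of \cite{BHR}. A superscript $\mu$ or $x$ indicates the initial law or point. Put
\[
\bar b^{(\delta)}(x)=\E b^{(\delta)}(x,\xi),\qquad \jp x=(1+|x|^2)^{1/2},\qquad L=\log(1/\delta)\ge1 .
\]
We assume that, for some $K,\ell\ge1$:
\begin{enumerate}
\item[$({\bf H}_1)$] $b$ is Borel and $|b(x)|\le K\jp x^\ell$;
\item[$({\bf H}_2)$] there are a $C^2$-function $V\ge1$, $\lambda_V>0$ and $\eta\in[0,1)$ such that
\[
\mathscr LV\le-\lambda_VV+K,\qquad |\nabla V|\le KV^\eta,\qquad K^{-1}\jp x\le V(x)\le K\jp x^\ell;
\]
\item[$({\bf H}_3)$] $|b^{(\delta)}(x,\xi)|\le\Lambda\jp x^\ell$, where each moment of $\Lambda=\Lambda(\xi)\ge1$ is bounded uniformly in $\delta$.
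\end{enumerate}
By Veretennikov's theorem for bounded Borel drifts \cite{Ve} and localisation, \eqref{sde} has a unique strong solution, and $({\bf H}_2)$ excludes explosion.

\begin{remark}
No continuity or monotonicity of $b$ is required. After enlarging $K$ and $\ell$, $({\bf H}_2)$ follows from the hypotheses on $V$ in \cite{BHR}. Indeed, with their exponent $\eta$, those hypotheses give $V^\eta\jp x^2\le CV$ and $|\nabla V|\le C\jp xV^\eta\le CV^{(1+\eta)/2}$. In particular $V^{(1-\eta)/2}$ is Lipschitz, so $V$ grows polynomially.
\end{remark}

For $p\ge0$ let $\rho_p(x,y)=(1\wedge|x-y|)(1+|x|^p+|y|^p)$. The quasi-Wasserstein distance $\mathcal W_{\rho_p}(\mu,\nu)$ is the infimum of the integral of $\rho_p$ over all couplings of $\mu$ and $\nu$. The $L^1$-Wasserstein distance satisfies $\mathbb W_1\le\mathcal W_{\rho_1}$, and the distance $\mathcal W_{\rho_V}$ of \cite{BHR} is at most $C\mathcal W_{\rho_\ell}$. Let $\mathcal F_p$ be the set of locally Lipschitz $f$ with $|f|+|\nabla f|\le\jp\cdot^p$ almost everywhere.

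Write $T_s\psi(x)=\E\psi(x+W_s)$. The central objects of this paper are the vector fields
\begin{equation}\label{c}
c_\delta:=-\frac12\int_0^1(s-s_\delta)\,(\dv T_{s/2}b)\,\Delta T_{s/2}b\;\dd s,
\qquad D_\delta:=\bar b^{(\delta)}+c_\delta-b .
\end{equation}
For a standard Gaussian vector $G$,
\begin{equation}\label{ibp}
\dv T_rb(x)=r^{-1/2}\,\E\big[G\cdot b(x+\sqrt rG)\big],\qquad
\Delta T_rb(x)=r^{-1}\,\E\big[(|G|^2-d)\,b(x+\sqrt rG)\big].
\end{equation}
Both weights are centred, so $b(x)$ may be subtracted inside the expectations. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{cb}
|c_\delta(x)|\le 2d\int_0^1\frac{s\wedge\delta}{s^{3/2}}\;\E|b(x+W_{s/2})-b(x)|^2\,\dd s\le C\sqrt\delta\,\jp x^{2\ell}.
\end{equation}

\begin{theorem}\label{main}
Assume $({\bf H}_1)$--$({\bf H}_3)$ and let $p\ge0$. There are $\lambda,C>0$ and $q\ge p$, depending only on $p$, $d$ and the constants in the assumptions, with the following property. For $\delta\in(0,1/4]$, $t\ge0$ and laws $\mu,\nu$ with finite $q$-th moments, set
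\[
M_t=\max_{k\delta\le t}\E\jp{X^{(\delta),\mu}_{k\delta}}^q,\qquad
\mathcal R_t=\int_0^t\e^{-\lambda(t-s)}\,\E\Big[\big|D_\delta(X^{(\delta),\mu}_{s_\delta})\big|\jp{X^{(\delta),\mu}_{s_\delta}}^q\Big]\dd s,
\]
and suppose that $M_t<\infty$. Then
\begin{equation}\label{bound}
\mathcal W_{\rho_p}\big(\Law X^{(\delta),\mu}_t,\Law X^\nu_t\big)\le C\e^{-\lambda t}\mathcal W_{\rho_q}(\mu,\nu)+C\mathcal R_t+CM_t\,\delta L^2 .
\end{equation}
Moreover, for every $f\in\mathcal F_p$,
\begin{equation}\label{exp}
\Big|\E f(X^{(\delta),\mu}_t)-\E f(X^\mu_t)-\int_0^t\E\big(D_\delta\cdot\nabla P_{t-s_\delta}f\big)(X^{(\delta),\mu}_{s_\delta})\,\dd s\Big|
\le C\sqrt\delta\,\mathcal R_t+CM_t\,\delta L^2 .
\end{equation}
\end{theorem}

\begin{remark}
(i) The quantity \eqref{old} consists of the modification error $b^{(\delta)}-b$ and an increment of $b$ over one step. In \eqref{bound} the increment is replaced by $c_\delta$. For an $\alpha$-H\"older drift with $\alpha<1/2$, the increment has size $\delta^{\alpha/2}$, whereas by \eqref{cb} the size of $c_\delta$ is at most $\sqrt\delta\,(\delta^{\alpha/2})^2$. In addition, $c_\delta$ can be cancelled by the choice of $b^{(\delta)}$.

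(ii) Unlike \cite[Theorem 1.2]{BHR}, we require polynomial growth and moments of a higher order. The growth conditions and the moment stability hold for both schemes treated in \cite[Theorem 1.6]{BHR}. The first term of \eqref{bound} enters only as a bound for $\mathcal W_{\rho_p}(\mu P_t,\nu P_t)$. Hence $\rho_q$ can be replaced there by $\rho_p$ whenever \eqref{sde} contracts in $\mathcal W_{\rho_p}$.

(iii) We do not track the dependence of the constants on $d$, and we do not claim that the power of $L$ is optimal. The degenerate equations of \cite{BHR} are not considered.
\end{remark}

\subsection{Application to the truncated and tamed EM schemes}
For concrete schemes we assume:
\begin{enumerate}
\item[$({\bf A})$] $b=b_0+b_1$ with $b_0,b_1$ Borel, and for some $\gamma\in[0,1)$ and $\ell_0,\lambda^*>0$,
\[
|b_0(x)|\le K\jp x^\gamma,\qquad |b_1(x)|\le K\jp x^{\ell_0+1},\qquad x\cdot b_1(x)\le-\lambda^*|x|^2+K .
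\]
\end{enumerate}
This keeps the growth and coercivity conditions of \cite[Theorem 1.6]{BHR} and drops its regularity conditions. It implies $({\bf H}_1)$ and $({\bf H}_2)$ with $\ell=\ell_0+1$ and $V=\jp\cdot$.

Fix $\theta\in(0,1/2)$ and put $\tilde b_1(x)=b_1(x)+\lambda^*x$. Let $\Pi_\delta$ be the projection onto the centred ball of radius $(\delta^{-\theta}-1)^{1/\ell_0}$. The truncated and the tamed scheme of \cite{BHR} have the drifts
\[
b^{(\delta)}_{\rm tr}(x)=b_0(x)-\lambda^*x+\tilde b_1(\Pi_\delta x),\qquad
b^{(\delta)}_{\rm ta}(x)=b_0(x)-\lambda^*x+\frac{\tilde b_1(x)}{(1+\delta^{2\theta}|x|^{2\ell_0})^{1/2}} .
\]
Set $\vartheta=1$ for the first and $\vartheta=2\theta$ for the second. For $\alpha\in[0,1/2]$ and $a\ge0$ we consider three alternative conditions.
\begin{enumerate}
\item[$({\bf R}_1)$] $|b(x+z)-b(x)|\le K\jp x^a|z|^\alpha$ whenever $|z|<1\wedge\dist(x,\Sigma)$. Here $\Sigma$ is empty or a finite union of rotated graphs of Lipschitz functions $\R^{d-1}\to\R$.
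\item[$({\bf R}_2)$] $\int|b(x+z)-b(x)|^2\jp x^{-a}\,\dd x\le K|z|^{2\alpha}$ for $|z|\le1$.
\item[$({\bf R}_3)$] $\alpha=1/2$, and $\dv b$ is a Radon measure with $\int\jp x^{-a}\,|\dv b|(\dd x)\le K$.
\end{enumerate}

\begin{theorem}\label{rates}
Assume $({\bf A})$ and one of $({\bf R}_1)$--$({\bf R}_3)$, and let $b^{(\delta)}$ be $b^{(\delta)}_{\rm tr}$ or $b^{(\delta)}_{\rm ta}$. For every $p\ge0$ there are $\lambda,C,q,\delta^*>0$ such that for all $\delta\le\delta^*$, $t\ge0$ and $\mu,\nu$ with finite $q$-th moments,
\[
\mathcal W_{\rho_p}\big(\Law X^{(\delta),\mu}_t,\Law X^\nu_t\big)\le C\e^{-\lambda t}\mathcal W_{\rho_q}(\mu,\nu)
+C\mu(\jp\cdot^q)\big(\delta^{\frac12+\alpha}+\delta^\vartheta+\delta L^2+\e^{-\lambda t}\sqrt\delta\,\big).
\]
Under $({\bf R}_1)$ the term $\e^{-\lambda t}\sqrt\delta$ can be omitted.
\end{theorem}

\begin{remark}
In the setting of \cite[Theorem 1.6]{BHR}, $({\bf R}_1)$ holds with $\Sigma=\emptyset$ and exponent $\alpha\wedge\frac12$. Up to logarithms, the order $\alpha/2$ therefore becomes $\min\{\frac12+\alpha,\vartheta\}$. For bounded H\"older drifts on a finite horizon, the exponent $\min\{\frac12+\alpha,1\}$ is due to \cite{JM}. Our three conditions also admit discontinuous drifts. For example, $({\bf R}_3)$ gives a bias of order one, up to $L^2$, for the truncated scheme in any dimension, whenever $b$ has locally bounded variation and its variation on balls grows polynomially. It extends the divergence condition of \cite{BJ}.
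\end{remark}

\subsection{Application to a corrected EM scheme}
Theorem \ref{main} suggests subtracting $c_\delta$ from the drift. By \eqref{ibp}, this can be done without computing any integral of $b$. Let
\[
\kappa_\delta=\sqrt2\int_0^1(s-s_\delta)s^{-3/2}\,\dd s\le4\sqrt{2\delta}.
\]
Let $\xi=(\tau,G,G')$ have independent components, where $G,G'$ are standard Gaussian vectors and $\tau$ has the density $\sqrt2\,\kappa_\delta^{-1}(s-s_\delta)s^{-3/2}$ on $(0,1)$. With $\ell=\ell_0+1$, define
\begin{equation}\label{co}
b^{(\delta)}_{\rm co}(x,\xi)=b^{(\delta)}_{\rm tr}(x)+\kappa_\delta\mathbf 1_{\{\jp x^{2\ell}\le\delta^{-1/2}\}}
\Big(G\cdot b\big(x+\sqrt{\tau/2}\,G\big)\Big)\big(|G'|^2-d\big)\,b\big(x+\sqrt{\tau/2}\,G'\big).
\end{equation}
Each step evaluates the drift at three points. Gaussian weights at random times are familiar from parametrix simulation \cite{BK}. Here they enter the drift, and the samples carry no weights.

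\begin{theorem}\label{corr}
Assume only $({\bf A})$. Let $b^{(\delta)}$ be $b^{(\delta)}_{\rm co}$, or the deterministic drift $\E b^{(\delta)}_{\rm co}(\cdot,\xi)$. For every $p\ge0$ there are $\lambda,C,q,\delta^*>0$ such that for all $\delta\le\delta^*$, $t\ge0$ and $\mu,\nu$ with finite $q$-th moments,
\[
\mathcal W_{\rho_p}\big(\Law X^{(\delta),\mu}_t,\Law X^\nu_t\big)\le C\e^{-\lambda t}\mathcal W_{\rho_q}(\mu,\nu)+C\mu(\jp\cdot^q)\,\delta L^2 .
\]
\end{theorem}

Taking $p=1$ and $\nu=\pi$, the invariant law of \eqref{sde}, shows that accuracy $\varepsilon$ in $\mathbb W_1$ costs $O(\varepsilon^{-1}\log^3(1/\varepsilon))$ drift evaluations. The bound of \cite{BHR} gives $O(\varepsilon^{-2/\alpha}\log(1/\varepsilon))$ and needs H\"older continuity.

\subsection{Optimality of the convergence orders}
Our last result shows that the uncorrected schemes do not reach order one, and that no stable scheme of the form \eqref{em} can exceed it in general.

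\begin{theorem}\label{low}
\begin{enumerate}
\item[(i)] Let $d=2$ and $\alpha\in(0,1/2)$. There is a bounded $\alpha$-H\"older function $b_0$ with the following property. Take $b_1(x)=-x$ and $\lambda^*=1$, so that $b^{(\delta)}_{\rm tr}=b^{(\delta)}_{\rm ta}=b$. Then for some $c>0$, along a sequence $\delta\to0$,
\[
\inf_{t\ge1}\mathbb W_1\big(\Law X^{(\delta),0}_t,\Law X^0_t\big)\ge c\,\delta^{\frac12+\alpha}.
\]
\item[(ii)] Let $d=1$ and $b(x)=-x$. Let $b^{(\delta)}$ be any family satisfying $({\bf H}_3)$ such that $\sup_\delta\max_{k\delta\le1}\E|X^{(\delta),0}_{k\delta}|^a<\infty$ for every $a\ge1$. Then for every $q\ge0$ there is $c>0$ such that for all $\delta\le1/4$,
\[
\sup_{x\in\R,\ t\le1}\jp x^{-q}\,\mathcal W_{\rho_2}\big(\Law X^{(\delta),x}_t,\Law X^x_t\big)\ge c\,\delta/L .
\]
\end{enumerate}
\end{theorem}

Section \ref{s2} proves Theorem \ref{main}. It begins with estimates for the semigroup (Lemmas \ref{sg} and \ref{reg}), constructs the perturbed test function (Lemma \ref{pert}), bounds the gradient of the density of the scheme (Lemma \ref{dens}), and identifies $c_\delta$ (Lemma \ref{key}). Section \ref{s3} deduces the other three theorems.

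\section{Proof of Theorem \ref{main}}\label{s2}

Let $\|\psi\|_a=\sup_x|\psi(x)|\jp x^{-a}$. For a function $\psi$ we write $\psi=O(A)$ if $\|\psi\|_a\le CA$ for some $a$ and $C$ that depend only on the parameters listed in Theorem \ref{main}. Only finitely many exponents $a$ occur, and $q$ is chosen at the end to exceed all of them. We abbreviate
\[
t_k=k\delta,\qquad s^*=s_\delta+\delta,\qquad \hat\sigma=\sigma\wedge1,\qquad \omega(\sigma)=\hat\sigma^{-1/2}+L .
\]

Let $\Gamma_s$ be the density of $W_s$. Differentiating $\Gamma_s$ and using $\partial_sT_s=\frac12\Delta T_s$, we have for $s>0$, $a\ge0$ and integers $i\ge0$,
\begin{align}
\|\nabla^iT_s\psi\|_a&\le Cs^{-i/2}(1+s)^{a/2}\|\psi\|_a,\label{h1}\\
\|\nabla^i(T_{s^*}-T_s)\psi\|_a&\le C(s\wedge\delta)s^{-1-i/2}(1+s)^{a/2}\|\psi\|_a.\label{h2}
\end{align}

We shall also use the equivalence
\begin{equation}\label{dual}
C^{-1}\mathcal W_{\rho_p}(\mu,\nu)\le\sup_{f\in\mathcal F_p}|\mu(f)-\nu(f)|\le C\mathcal W_{\rho_p}(\mu,\nu).
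\end{equation}
To see it, consider the metric $\mathsf d(x,y)=\sup_{f\in\mathcal F_p}|f(x)-f(y)|$. Clearly $\mathsf d\le C\rho_p$. For $|x|\ge|y|$, testing with $c\jp x^p(1-|\cdot-x|)^+$ gives $\mathsf d\ge c'\rho_p$. A $1$-Lipschitz function for $\mathsf d$ that vanishes at $0$ belongs to $C\mathcal F_p$. So \eqref{dual} follows from Kantorovich--Rubinstein duality for $\mathsf d$.

\begin{lemma}\label{sg}
Assume $({\bf H}_1)$ and $({\bf H}_2)$. Then \eqref{sde} has a unique invariant law $\pi$, and $\pi$ has moments of all orders. There is $\lambda\in(0,1/2]$, and for each $a\ge0$ there are $a'$ and $C$, such that for $t>0$ and Borel $\psi$ with $\|\psi\|_a\le1$, the function $P_t\psi$ is $C^1$ and
\begin{gather}
\|P_t\psi-\pi(\psi)\|_{a'}+\hat t^{\,1/2}\|\nabla P_t\psi\|_{a'}\le C\e^{-\lambda t},\label{erg}\\
P_t\psi=T_t\psi+\int_0^tP_{t-s}(b\cdot\nabla T_s\psi)\,\dd s,\label{fw}\\
P_t\psi=T_t\psi+\int_0^tT_s(b\cdot\nabla P_{t-s}\psi)\,\dd s.\label{bw}
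\end{gather}
\end{lemma}

\begin{proof}
\emph{Moments.} Since $\eta<1$, for $a\ge1$ we have
\[
\mathscr LV^a\le aV^{a-1}(K-\lambda_VV)+\tfrac12a(a-1)K^2V^{a-2+2\eta}\le-\tfrac12\lambda_VV^a+C .
\]
It\^o's formula gives, for $R\ge1$,
\begin{equation}\label{mom}
\E\jp{X^x_t}^a\le C\big(1+\e^{-\lambda_Vt/2}\jp x^{a\ell}\big),\qquad
\PP\Big(\sup_{s\le1}|X^x_s|\ge R\Big)\le CR^{-a}\jp x^{a\ell}.
\end{equation}
For $\psi\in C_c^\infty$, \eqref{fw} is It\^o's formula for $r\mapsto T_{t-r}\psi(X_r)$. Both sides of \eqref{fw} integrate $\psi$ against signed measures with finite moments, so the identity extends to Borel $\psi$ of polynomial growth.

\emph{Ergodicity.} Fix $R$, and let $\mathfrak m$ be the uniform law on the unit ball. There is $\kappa>0$ such that $T_1(x,\cdot)\ge2\kappa\mathfrak m$ for $|x|\le R$. Choose $R'$ such that, for these $x$, the path $x+W$ leaves the ball of radius $R'$ before time $1$ with probability at most $\kappa/2$. If $\mathfrak m(A)\ge1/2$, Girsanov's theorem and the Cauchy--Schwarz inequality give
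\[
P_1(x,A)\ge\epsilon:=(\kappa/2)^2\exp\Big(-\sup_{|y|\le R'}|b(y)|^2\Big).
\]
Every Borel set or its complement has $\mathfrak m$-measure at least $1/2$. Hence $\sup_A|P_1(x,A)-P_1(y,A)|\le1-\epsilon$ for $|x|,|y|\le R$.

By Harris' theorem \cite[Theorem 1.5]{HMS}, this property on all level sets of a Lyapunov function $V$ implies that there is a unique invariant law $\pi$ and that
\[
\sup_A|P_t(x,A)-\pi(A)|\le C\e^{-2\lambda t}V(x).
\]
The constants depend only on those in the two conditions, and we may take $\lambda\le1/2$. By \eqref{mom}, $\pi$ has all moments. The Cauchy--Schwarz inequality and \eqref{mom} now bound the first term of \eqref{erg}.

\emph{Gradient.} Let $t\le1$ and $b_R=b\mathbf 1_{\{|x|<R\}}$. Put $g_t=P^R_t\psi$, where $P^R$ is the semigroup with drift $b_R$. Iterating \eqref{fw} for $P^R$ gives the series
\[
g_t=\sum_{n\ge0}\int_{s_0+\dots+s_n=t}T_{s_0}(b_R\cdot\nabla T_{s_1})\cdots(b_R\cdot\nabla T_{s_n})\psi ,
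\]
which converges by \eqref{h1} because $b_R$ is bounded. The series shows that $g$ satisfies \eqref{bw} with $b_R$, and that $\sup_{t\le1}\sqrt t\,\|\nabla g_t\|_a<\infty$.

The solution with drift $b_R$ agrees with $X^x$ until it leaves the ball of radius $R$, and its modulus is at most $|x|+CR^\ell+|W_t|$. So \eqref{mom} gives $\|g_t-P_t\psi\|_{a_1}\le C/R$ and $\|g_t\|_{a_1}\le C$ for some $a_1\ge a$, uniformly in $R$.

Put $N=\sup_{t\le1}\sqrt t\,\|\nabla g_t\|_{a_1+\ell}<\infty$. Given $x$ and $\varepsilon\le1/2$, let $h=\varepsilon t\jp x^{-2\ell}$. From $g_t=T_hg_{t-h}+\int_0^hT_s(b_R\cdot\nabla g_{t-s})\,\dd s$ we obtain
\[
|\nabla g_t(x)|\le Ch^{-1/2}\jp x^{a_1}+Ch^{1/2}t^{-1/2}N\jp x^{a_1+2\ell}
\le Ct^{-1/2}\jp x^{a_1+\ell}\big(\varepsilon^{-1/2}+\varepsilon^{1/2}N\big).
\]
For small $\varepsilon$ this bounds $N$ independently of $R$. As $R\to\infty$, $\nabla g_t$ therefore converges locally weakly-$*$ in $L^\infty$ to $\nabla P_t\psi$. This suffices to pass to the limit in the gradient bound and in \eqref{bw}, whose right-hand side is $C^1$. For $t>1$, \eqref{bw} follows from the semigroup property, and the gradient bound from $\nabla P_t\psi=\nabla P_1(P_{t-1}\psi-\pi(\psi))$.
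\end{proof}

Fix $f\in\mathcal F_p$. We subtract the constant $\pi(f)$ and assume from now on that $\pi(f)=0$ and $|f|+|\nabla f|=O(1)$. Put
\[
u_\sigma=P_\sigma f,\qquad \phi_\sigma=b\cdot\nabla u_\sigma .
\]

\begin{lemma}\label{reg}
For $\sigma>0$ and $0\le h\le\delta$,
\begin{align}
|u_\sigma|+|\nabla u_\sigma|+|\phi_\sigma|&=O(\e^{-\lambda\sigma}),\label{u1}\\
\nabla u_{\sigma+h}-\nabla u_\sigma&=O\big(\delta\,\hat\sigma^{-1/2}\omega(\sigma)\e^{-\lambda\sigma}\big).\label{u2}
\end{align}
\end{lemma}

\begin{proof}
In view of \eqref{erg}, only the gradient for $\sigma\le1$ needs attention in \eqref{u1}. By \eqref{bw}, $\nabla u_\sigma=T_\sigma\nabla f+\int_0^\sigma\nabla T_s\phi_{\sigma-s}\,\dd s$. The integrand is $O(s^{-1/2}(\sigma-s)^{-1/2})$, so $\nabla u_\sigma=O(1)$.

By \eqref{bw} and \eqref{u1}, $u_h-f=\frac12\int_0^h\Delta T_rf\,\dd r+O(\delta)$. Let $\sigma'=\hat\sigma/2$. Since $\nabla f=O(1)$, \eqref{fw} and \eqref{h1} give
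\[
P_{\sigma'}\Delta T_rf=\Delta T_{\sigma'+r}f+\int_0^{\sigma'}P_{\sigma'-s}(b\cdot\nabla\Delta T_{s+r}f)\,\dd s
=O\Big(\hat\sigma^{-1/2}+\int_0^1\frac{\dd s}{s+r}\Big).
\]
Integration over $r\le h$ yields $P_{\sigma'}(u_h-f)=O(\delta\omega(\sigma))$. Apply $\nabla P_{\sigma-\sigma'}$ and use \eqref{erg} to obtain \eqref{u2}.
\end{proof}

The function $u_\sigma$ need not be $C^2$, and it is not adapted to the time grid. We remedy both defects by rounding up the time in Duhamel's formula. Define
\[
\chi_\sigma=\int_0^\sigma\e^{-s}(T_{s^*}-T_s)\phi_{\sigma-s}\,\dd s,\qquad v_\sigma=u_\sigma+\chi_\sigma .
\]

\begin{lemma}\label{pert}
For $\sigma>0$ the function $v_\sigma$ is $C^2$, and
\begin{equation}\label{v1}
\chi_\sigma=O(\delta L\e^{-\lambda\sigma}),\qquad \nabla\chi_\sigma=O(\sqrt\delta\,\e^{-\lambda\sigma}),\qquad \nabla^2v_\sigma=O(\omega(\sigma)\e^{-\lambda\sigma}).
\end{equation}
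Moreover, for $\sigma\ge0$,
\begin{equation}\label{v2}
v_{\sigma+\delta}=T_\delta\Big(v_\sigma+\int_0^\delta\phi_{\sigma+r}\,\dd r\Big)+O(\delta^2L\e^{-\lambda\sigma}).
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $\chi_\sigma$ follow from \eqref{h2}, \eqref{u1} and $\lambda\le1/2$. Rewriting \eqref{bw} with the semigroup $\e^{-s}T_s$ gives
\[
u_\sigma=\e^{-\sigma}T_\sigma f+\int_0^\sigma\e^{-s}T_s(u_{\sigma-s}+\phi_{\sigma-s})\,\dd s .
\]
Hence
\[
v_\sigma=\e^{-\sigma}T_\sigma f+\int_0^\sigma\e^{-s}T_su_{\sigma-s}\,\dd s+\int_0^\sigma\e^{-s}T_{s^*}\phi_{\sigma-s}\,\dd s .
\]
We differentiate twice and use \eqref{h1}. In the first two terms one derivative falls on $f$ or on $u_{\sigma-s}$, which gives $O(\hat\sigma^{-1/2}\e^{-\lambda\sigma})$. The third term gives $O(L\e^{-\lambda\sigma})$, since $s^*\ge s\vee\delta$. This proves \eqref{v1}.

Since $(s+\delta)^*=s^*+\delta$, we have
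\begin{align*}
u_{\sigma+\delta}&=T_\delta u_\sigma+\int_0^\delta T_s\phi_{\sigma+\delta-s}\,\dd s,\\
\chi_{\sigma+\delta}&=\e^{-\delta}T_\delta\chi_\sigma+\int_0^\delta\e^{-s}(T_\delta-T_s)\phi_{\sigma+\delta-s}\,\dd s .
\end{align*}
Replacing $\e^{-\delta}$ and $\e^{-s}$ by $1$ costs $O(\delta^2L\e^{-\lambda\sigma})$. Adding the two lines gives \eqref{v2}.
\end{proof}

Let $\mu_k=\Law X^{(\delta),\mu}_{t_k}$ and $S\psi(x)=\E\psi(x+\delta b^{(\delta)}(x,\xi))$. Then $\mu_{k+1}=\mu_kST_\delta$, so $\mu_k$ has a smooth density $\varrho_k$ for $k\ge1$. By $({\bf H}_3)$ and Taylor's formula, with $a'=(a+2)\ell$,
\begin{equation}\label{tay}
\begin{gathered}
\|S\psi\|_{a'}\le C\|\psi\|_a,\qquad \|S\psi-\psi\|_{a'}\le C\delta\|\nabla\psi\|_a,\\
\|S\psi-\psi-\delta\bar b^{(\delta)}\cdot\nabla\psi\|_{a'}\le C\delta^2\|\nabla^2\psi\|_a .
\end{gathered}
\end{equation}
Let $k_0=\max\{k-\lceil1/\delta\rceil,0\}$, so that $\hat t_k\le t_k-t_{k_0}<2$. Telescoping gives
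\begin{equation}\label{dduh}
\mu_k=\mu_{k_0}T_{t_k-t_{k_0}}+\sum_{j=k_0}^{k-1}\mu_j(S-I)T_{t_k-t_j}.
\end{equation}

\begin{lemma}\label{dens}
Assume $({\bf H}_3)$. For each $a\ge0$, if $q$ is large enough, then
\[
\int\jp x^a|\nabla\varrho_k(x)|\,\dd x\le CM_t\,\omega(t_k),\qquad \delta\le t_k\le t .
\]
\end{lemma}

\begin{proof}
Let $\psi\in C_c^\infty$ with $\|\psi\|_a\le1$. Apply \eqref{dduh} to $\nabla\psi$, and use \eqref{h1} and \eqref{tay}:
\[
\Big|\int\psi\,\nabla\varrho_k\,\dd x\Big|=|\mu_k(\nabla\psi)|\le CM_t\Big(\hat t_k^{\,-1/2}+\sum_{j=k_0}^{k-1}\frac{\delta}{t_k-t_j}\Big)\le CM_t\,\omega(t_k).\qedhere
\]
\end{proof}

The gradient of $\chi_\sigma$ may be of size $\sqrt\delta$, so it cannot be neglected. Its correlation with $b$ is what produces $c_\delta$.

\begin{lemma}\label{key}
For $\delta\le t_k\le t$ and $\sigma\ge\delta$,
\[
\big|\mu_k(b\cdot\nabla\chi_\sigma)-\mu_k(c_\delta\cdot\nabla u_\sigma)\big|\le CM_t\,\delta L\big(\omega(t_k)+\omega(\sigma)\big)\e^{-\lambda\sigma}.
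\]
\end{lemma}

\begin{proof}
Put $g=\nabla v_\sigma$. Then $g=O(\e^{-\lambda\sigma})$ and $\nabla g=O(\omega(\sigma)\e^{-\lambda\sigma})$.

\emph{Step 1: freezing the time.} We claim that
\begin{equation}\label{k1}
\nabla\chi_\sigma=\int_0^1\nabla(T_{s^*}-T_s)(b\cdot g)\,\dd s+O\big(\delta\omega(\sigma)\e^{-\lambda\sigma}\big).
\end{equation}
By \eqref{h2}, the range $s\ge\hat\sigma/2$ contributes $O(\delta\hat\sigma^{-1/2}\e^{-\lambda\sigma})$, both to $\nabla\chi_\sigma$ and to the integral in \eqref{k1}. For $s\le\hat\sigma/2$, apply \eqref{u2} at most $1+s/\delta$ times and use \eqref{v1}. This gives
\[
\e^{-s}\nabla u_{\sigma-s}-g=O\Big(\big[(s+\delta)\hat\sigma^{-1/2}\omega(\sigma)+\sqrt\delta\,\big]\e^{-\lambda\sigma}\Big).
\]
Now \eqref{k1} follows from \eqref{h2}, $\delta\le\hat\sigma$, and the bounds
\[
\int_0^\infty(s\wedge\delta)s^{-3/2}\,\dd s=4\sqrt\delta,\qquad \int_0^{\hat\sigma}(s\wedge\delta)s^{-1/2}\,\dd s\le2\delta\hat\sigma^{1/2}.
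\]

Next insert $T_{s^*}-T_s=\frac12\int_s^{s^*}\Delta T_r\,\dd r$ in \eqref{k1} and exchange the integrals. For $r\le1$ the variable $s$ runs over $[r_\delta,r]$. The range $1<r\le1+\delta$ contributes $O(\delta^2\e^{-\lambda\sigma})$. Thus
\begin{equation}\label{k2}
\nabla\chi_\sigma=\frac12\int_0^1(s-s_\delta)\nabla\Delta T_s(b\cdot g)\,\dd s+O\big(\delta\omega(\sigma)\e^{-\lambda\sigma}\big).
\end{equation}

\emph{Step 2: two commutators.} Let $s\le1$ and $r=s/2$. Since $T_r$ is symmetric,
\[
\mu_k\big(b\cdot\nabla\Delta T_s(b\cdot g)\big)=-\int\dv T_r(\varrho_kb)\;\Delta T_r(b\cdot g)\,\dd x .
\]
Write $\dv T_r(\varrho_kb)=\varrho_k\dv T_rb+E_1$ and $\Delta T_r(b\cdot g)=(\Delta T_rb)\cdot g+E_2$, where
\begin{align*}
E_1(x)&=\int\nabla\Gamma_r(z)\cdot b(x-z)\,\big(\varrho_k(x-z)-\varrho_k(x)\big)\,\dd z,\\
E_2(x)&=\int\Delta\Gamma_r(z)\,b(x-z)\cdot\big(g(x-z)-g(x)\big)\,\dd z .
\end{align*}
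Express the increments of $\varrho_k$ and $g$ through their gradients, and note that $\int|\nabla^i\Gamma_r(z)|\,|z|\jp z^a\,\dd z\le Cr^{(1-i)/2}$. Together with Lemma \ref{dens} this gives, for any fixed $a$,
\[
\int\jp x^a|E_1|\,\dd x\le CM_t\,\omega(t_k),\qquad E_2=O\big(s^{-1/2}\omega(\sigma)\e^{-\lambda\sigma}\big).
\]
Moreover, $\Delta T_r(b\cdot g)=O(s^{-1}\e^{-\lambda\sigma})$ and $\dv T_rb=O(s^{-1/2})$. Consequently,
\[
\Big|\mu_k\big(b\cdot\nabla\Delta T_s(b\cdot g)\big)+\mu_k\big((\dv T_rb)(\Delta T_rb)\cdot g\big)\Big|
\le CM_t\,s^{-1}\big(\omega(t_k)+\omega(\sigma)\big)\e^{-\lambda\sigma}.
\]

Multiply by $(s-s_\delta)/2$ and integrate, using $\int_0^1(s\wedge\delta)s^{-1}\,\dd s\le2\delta L$. By \eqref{k2} and \eqref{c}, we obtain the assertion with $c_\delta\cdot g$ in place of $c_\delta\cdot\nabla u_\sigma$. The difference of these two functions is $c_\delta\cdot\nabla\chi_\sigma=O(\delta\e^{-\lambda\sigma})$, by \eqref{cb} and \eqref{v1}.
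\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $n=\lfloor t/\delta\rfloor$, $\sigma_k=t-t_k$ and $A_k=\mu_k(Sv_{\sigma_k})$ for $0\le k\le n$. By \eqref{tay}, \eqref{u1} and \eqref{v1}, $Sv_\sigma-u_\sigma=O(\delta L)$. Also $u_{\sigma_n}-T_{\sigma_n}f=O(\delta)$ by \eqref{bw}. Omitting the drift in the last, incomplete step changes $\E f(X^{(\delta),\mu}_t)$ by at most $CM_t\delta$. Therefore
\begin{equation}\label{ends}
|A_0-\E f(X^\mu_t)|+|A_n-\E f(X^{(\delta),\mu}_t)|\le CM_t\,\delta L .
\end{equation}

For $1\le k\le n$, \eqref{v2} and $\mu_{k-1}ST_\delta=\mu_k$ give
\[
|A_k-A_{k-1}-\mu_k(J_k)|\le CM_t\,\delta^2L\e^{-\lambda\sigma_k},\qquad
J_k:=(S-I)v_{\sigma_k}-\int_0^\delta\phi_{\sigma_k+r}\,\dd r .
\]
We have $J_n=O(\delta)$. For $1\le k<n$ we have $\sigma:=\sigma_k\ge\delta$, and \eqref{tay}, \eqref{v1} and \eqref{u2} yield
\[
J_k=\delta(\bar b^{(\delta)}-b)\cdot\nabla u_\sigma+\delta\,b\cdot\nabla\chi_\sigma+\delta(\bar b^{(\delta)}-b)\cdot\nabla\chi_\sigma
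+O\big(\delta^2\hat\sigma^{-1/2}\omega(\sigma)\e^{-\lambda\sigma}\big).
\]
Apply Lemma \ref{key} to the second term. In the third, write $\bar b^{(\delta)}-b=D_\delta-c_\delta$ and use \eqref{cb} and \eqref{v1}. We obtain
\begin{multline*}
\big|A_k-A_{k-1}-\delta\mu_k(D_\delta\cdot\nabla u_{\sigma_k})\big|\\
\le C\delta\e^{-\lambda\sigma_k}\Big[\sqrt\delta\,\mu_k\big(|D_\delta|\jp\cdot^q\big)
+M_t\,\delta L\big(\omega(t_k)+\hat\sigma_k^{-1/2}\omega(\sigma_k)\big)\Big].
\end{multline*}
Since $t_k,\sigma_k\ge\delta$ for these $k$,
\[
\sum_{k=1}^{n-1}\delta\e^{-\lambda\sigma_k}\big(\omega(t_k)+\hat\sigma_k^{-1/2}\omega(\sigma_k)\big)\le CL
\]
uniformly in $t$. The sum $\sum_{k=1}^{n-1}\delta\mu_k(D_\delta\cdot\nabla u_{\sigma_k})$ differs from the integral in \eqref{exp} by at most $CM_t\delta$, because $D_\delta=O(1)$. Summing over $k$ and using \eqref{ends} proves \eqref{exp}.

By \eqref{u1}, the integral in \eqref{exp} is bounded by $C\mathcal R_t$. By \eqref{u1} and \eqref{dual},
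\[
|\E f(X^\mu_t)-\E f(X^\nu_t)|=|\mu(u_t)-\nu(u_t)|\le C\e^{-\lambda t}\mathcal W_{\rho_q}(\mu,\nu).
\]
Taking the supremum over $f\in\mathcal F_p$ and using \eqref{dual} once more gives \eqref{bound}.
\end{proof}

\section{Proofs of Theorem \ref{rates}, Theorem \ref{corr} and Theorem \ref{low}}\label{s3}

\subsection{Proofs of Theorem \ref{rates} and Theorem \ref{corr}}
It remains to estimate $M_t$ and $\mathcal R_t$. We start with the moments and the modification errors.

\begin{lemma}\label{stab}
Assume $({\bf A})$. There is $\delta^*\in(0,1/4]$ such that, for $\delta\le\delta^*$, each scheme in Theorems \ref{rates} and \ref{corr} satisfies $({\bf H}_3)$ and
\[
\sup_{k\ge0}\E\jp{X^{(\delta),\mu}_{t_k}}^{2m}\le C_m\,\mu(\jp\cdot^{2m}),\qquad m=1,2,\dots
\]
Moreover, $b^{(\delta)}_{\rm tr}-b=O(\delta)$ and $b^{(\delta)}_{\rm ta}-b=O(\delta^{2\theta})$.
\end{lemma}

\begin{proof}
Let $\delta^{-\theta}\ge2$. The truncation radius $R$ then satisfies $R\ge1$ and $R^{\ell_0}\ge\delta^{-\theta}/2$. Hence $\mathbf 1_{\{|x|>R\}}\le C\delta|x|^{\ell_0/\theta}$, which gives $b^{(\delta)}_{\rm tr}-b=O(\delta)$. The inequality $1-(1+z)^{-1/2}\le z/2$ gives the bound for the tamed drift.

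Since $x\cdot\tilde b_1(x)\le K$, we have $x\cdot\tilde b_1(\Pi_\delta x)\le K\max\{1,|x|/R\}$. So both $\beta=b^{(\delta)}_{\rm tr}$ and $\beta=b^{(\delta)}_{\rm ta}$ satisfy
\[
x\cdot\beta(x)\le-\tfrac12\lambda^*|x|^2+C,\qquad |\beta(x)|\le C\min\{\delta^{-\theta}\jp x,\jp x^\ell\}.
\]
Because of the indicator, the correction in \eqref{co} is bounded by $\Lambda=C\jp G^{\ell+1}\jp{G'}^{\ell+2}$, and its mean is bounded by a constant. Thus each drift has the form $\beta+\zeta$ with $|\zeta|\le\Lambda$, where $\Lambda\ge1$ is constant for the deterministic drifts. In particular $({\bf H}_3)$ holds.

Let $y=x+\delta(\beta(x)+\zeta)$. As $\theta<1/2$, there is $c>0$ such that for small $\delta$,
\[
\jp y^2\le(1-c\delta)\jp x^2+C\delta\Lambda^2 .
\]
By convexity, $\jp y^{2m}\le(1-c\delta)\jp x^{2m}+C_m\delta\Lambda^{2m}$. Furthermore,
\[
T_\delta\jp\cdot^{2m}(y)\le\jp y^{2m}+C_m\delta\jp y^{2m-2}\le(1+c\delta/2)\jp y^{2m}+C_m\delta .
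\]
Hence $ST_\delta\jp\cdot^{2m}\le(1-c\delta/2)\jp\cdot^{2m}+C_m\delta$, and iteration completes the proof.
\end{proof}

Conditions $({\bf R}_2)$ and $({\bf R}_3)$ control $c_\delta$ only in a weighted $L^1$-norm. For them we need a pointwise bound on the density.

\begin{lemma}\label{linf}
Assume $({\bf H}_3)$. For each $a\ge0$, if $q$ is large enough, then $\varrho_k(x)\le CM_t\jp x^{-a}$ whenever $4d<t_k\le t$.
\end{lemma}

\begin{proof}
Let $s\in[\delta,2]$ and $N=a+d+1$. Since $\delta/\sqrt s\le1$, the inequality $\jp{z+z'}\le2\jp z\jp{z'}$ gives, for $z,\beta\in\R^d$,
\[
|\Gamma_s(z-\delta\beta)-\Gamma_s(z)|\le C\delta\jp\beta^{N+1}s^{-(d+1)/2}\jp{z/\sqrt s}^{-N}.
\]
Put $h_s(z)=s^{-d/2}\jp{z/\sqrt s}^{-d-1}$ and $a'=a+(N+1)\ell$. For $t_k>2$, \eqref{dduh} and $({\bf H}_3)$ imply
\[
\jp x^a\varrho_k(x)\le CM_t\jp x^{-d-1}+C\sum_{j=k_0}^{k-1}\delta(t_k-t_j)^{-1/2}\big(h_{t_k-t_j}*(\jp\cdot^{a'}\varrho_j)\big)(x).
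\]
Let $1/r_i=1-i/(2d)$ for $0\le i\le2d$. By Young's inequality, convolution with $h_s$ maps $L^{r_i}$ to $L^{r_{i+1}}$ with norm at most $Cs^{-1/4}$. Also $\sum_j\delta(t_k-t_j)^{-3/4}\le C$. By induction on $i$, for every $a$ and sufficiently large $q$,
\[
\|\jp\cdot^a\varrho_k\|_{L^{r_i}}\le CM_t\qquad\text{whenever }2i<t_k\le t .
\]
The case $i=0$ holds by the definition of $M_t$, and the case $i=2d$ is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rates}]
Apply Theorem \ref{main} and denote its exponent by $q_0$. Take a sufficiently large even $q\ge q_0$ and put $M=\mu(\jp\cdot^q)$. By Lemma \ref{stab}, $M_t\le CM$, and $b^{(\delta)}-b$ contributes at most $CM\delta^\vartheta$ to $\mathcal R_t$. It remains to bound
\[
\sum_{t_k\le t}\delta\e^{-\lambda(t-t_k)}I_k,\qquad I_k:=\mu_k\big(|c_\delta|\jp\cdot^{q_0}\big).
\]
By \eqref{cb} we always have $I_k\le CM\sqrt\delta$, which handles $k=0$. We shall use
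\begin{equation}\label{int}
\int_0^1(s\wedge\delta)s^{\alpha-3/2}\,\dd s\le C\big(\delta^{\frac12+\alpha}+\delta L\big),\qquad \alpha\in[0,1/2].
\end{equation}

Suppose that $({\bf R}_1)$ holds. After enlarging $a$, we have for all $x,z$,
\[
|b(x+z)-b(x)|^2\le C\jp x^a\jp z^a\big(|z|^{2\alpha}+\mathbf 1_{\{\dist(x,\Sigma)\le|z|\}}\big).
\]
The $r$-neighbourhood of a Lipschitz graph $\{x_d=\varphi(x')\}$ lies in $\{|x_d-\varphi(x')|\le Cr\}$. For $g\in W^{1,1}(\R^d)$ and almost every $x'$, we have $\sup_{x_d}|g|\le\int|\partial_dg|\,\dd x_d$. Therefore
\[
\int_{\{\dist(\cdot,\Sigma)\le r\}}|g|\,\dd x\le Cr\|\nabla g\|_{L^1}.
\]
Take $g=\jp\cdot^{q_0+a}\varrho_k$. By Lemma \ref{dens}, \eqref{cb} and \eqref{int}, for $k\ge1$,
\[
I_k\le CM\int_0^1\frac{s\wedge\delta}{s^{3/2}}\big(s^\alpha+\sqrt s\,\omega(t_k)\big)\,\dd s\le CM\big(\delta^{\frac12+\alpha}+\delta L\,\omega(t_k)\big).
\]
Summation gives $CM(\delta^{1/2+\alpha}+\delta L^2)$, as required.

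Under $({\bf R}_2)$ or $({\bf R}_3)$, for $a'$ large enough,
\[
\int|c_\delta(x)|\jp x^{-a'}\,\dd x\le C\big(\delta^{\frac12+\alpha}+\delta L\big).
\]
Under $({\bf R}_2)$ this follows from \eqref{cb} and \eqref{int}, with $({\bf H}_1)$ controlling increments of length greater than one. Under $({\bf R}_3)$ it follows from \eqref{c}, since $\int|\dv T_rb|\jp x^{-a}\,\dd x\le C$ and $\|\Delta T_rb\|_\ell\le C/r$ for $r\le1$. Lemma \ref{linf} now gives $I_k\le CM(\delta^{1/2+\alpha}+\delta L)$ for $t_k>4d$. The indices with $t_k\le4d$ contribute at most $CM\e^{-\lambda t}\sqrt\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{corr}]
Condition on $\tau$ and use \eqref{ibp} with $r=\tau/2$. Without the indicator, the correction in \eqref{co} has mean
\[
\sqrt2\int_0^1(s-s_\delta)s^{-3/2}(s/2)^{3/2}(\dv T_{s/2}b)\,\Delta T_{s/2}b\;\dd s=-c_\delta .
\]
So for both drifts in the theorem,
\[
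D_\delta=b^{(\delta)}_{\rm tr}-b+c_\delta\mathbf 1_{\{\jp\cdot^{2\ell}>\delta^{-1/2}\}}.
\]
By \eqref{cb}, the last term is at most $C\delta\jp\cdot^{4\ell}$ in modulus. Lemma \ref{stab} then gives $D_\delta=O(\delta)$. For a sufficiently large even $q$, it also gives $M_t\le C\mu(\jp\cdot^q)$ and $\mathcal R_t\le C\mu(\jp\cdot^q)\delta$. The assertion follows from \eqref{bound}.
\end{proof}

\subsection{Proof of Theorem \ref{low}}

\begin{proof}[Proof of part \textup{(i)}]
Let $N_i=2^{i^2}$, and for $\varepsilon\in(0,1]$ put
\[
b_0(x)=\sum_{i\ge1}N_i^{-\alpha}e_i(x),\qquad e_i(x)=(\varepsilon\cos N_ix_1,\ \sin N_ix_1).
\]
This lacunary series is bounded and $\alpha$-H\"older. The constants in $({\bf A})$ do not depend on $\varepsilon$, so neither do those in Theorem \ref{main} and Lemmas \ref{reg} and \ref{stab}. Take $\delta=N_j^{-2}$ with $j\to\infty$. Here $D_\delta=c_\delta$, and \eqref{c} reads
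\[
c_\delta=-\frac12\int_0^1(s-s_\delta)\Big(2+\varepsilon\sum_iN_i^{1-\alpha}\e^{-sN_i^2/4}\sin N_ix_1\Big)\sum_lN_l^{2-\alpha}\e^{-sN_l^2/4}e_l\;\dd s .
\]

The constant $2$ contributes at most $C\delta$. For a pair $(i,l)$, put $A=N_i\vee N_l$ and $B=N_i\wedge N_l$. Its contribution is at most
\[
CA^{3-2\alpha}(B/A)^{1/2}\min\{\delta A^{-2},A^{-4}\}
=C\delta^{\frac12+\alpha}(B/A)^{1/2}\min\big\{(A/N_j)^{1-2\alpha},(N_j/A)^{1+2\alpha}\big\}.
\]
Since $\alpha<1/2$ and $N_{i+1}/N_i\to\infty$, the sum over $(i,l)\ne(j,j)$ is $o(\delta^{1/2+\alpha})$. In the pair $(j,j)$ substitute $s=\delta r$. We obtain, uniformly in $x$,
\[
c_\delta(x)=-\varepsilon\kappa\,\delta^{\frac12+\alpha}\sin(N_jx_1)\,e_j(x)+o(\delta^{\frac12+\alpha}),\qquad
\kappa:=\frac12\int_0^\infty(r-\lfloor r\rfloor)\e^{-r/2}\,\dd r>0 .
\]

Take $f(x)=x_2$, so that $f/2\in\mathcal F_1$. The first coordinate of \eqref{sde} is autonomous, and the equation for the second is linear. Hence $\partial_2P_\sigma f=\e^{-\sigma}$, while $\partial_1P_\sigma f=O(\e^{-\lambda\sigma})$ by \eqref{u1}. For $k\ge1$, the last Gaussian increment gives $|\mu_k(\cos2N_jx_1)|\le\e^{-2N_j^2\delta}=\e^{-2}$. Thus $\mu_k(\sin^2N_jx_1)\ge(1-\e^{-2})/2$.

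For $t\ge1$ and $\delta\le1/4$ we have $\frac12(1-\e^{-2})\int_\delta^t\e^{-(t-s_\delta)}\,\dd s\ge\frac16$. So \eqref{exp} yields, uniformly in $t\ge1$,
\[
\E f(X^{(\delta),0}_t)-\E f(X^0_t)\le-\varepsilon\kappa\,\delta^{\frac12+\alpha}\big(\tfrac16-C\varepsilon\big)+o(\delta^{\frac12+\alpha}).
\]
Fix $\varepsilon$ with $C\varepsilon\le1/12$. Since $f$ is $1$-Lipschitz, the assertion follows.
\end{proof}

\begin{proof}[Proof of part \textup{(ii)}]
We show that a scheme with accurate means must have too large a variance. Denote the supremum in the statement by $\varepsilon$, and assume that it is finite. Let $n=\lfloor1/\delta\rfloor$ and $g_j(x)=\E X^{(\delta),x}_{t_j}$. By \eqref{dual},
\[
|g_j(x)-\e^{-t_j}x|\le C\varepsilon\jp x^q,\qquad 0\le j\le n .
\]

Write $Y_k=X^{(\delta),0}_{t_k}$. The process $(g_{n-k}(Y_k))_{0\le k\le n}$ is a martingale with terminal value $Y_n$. Let $Z_k$ be its $k$-th increment. The Brownian increment $W_{t_k}-W_{t_{k-1}}$ is independent of $(Y_{k-1},\xi_{k-1})$, and $z\Gamma_\delta(z)=-\delta\Gamma_\delta'(z)$. Hence
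\[
\E\big[Z_k(W_{t_k}-W_{t_{k-1}})\big]=-\delta\int g_{n-k}\,\varrho_k'\,\dd x=\delta\big(\e^{-t_{n-k}}+r_k\big),
\]
where $|r_k|\le C\varepsilon\,\omega(t_k)$ by Lemma \ref{dens} and the moment assumption. The Cauchy--Schwarz inequality gives $\E Z_k^2\ge\delta(\e^{-2t_{n-k}}-2|r_k|)$. Summing over $k$, and using $z/(1-\e^{-z})\ge1+z/2$ and $t_n\ge3/4$, we find
\[
\E Y_n^2\ge\frac{\delta(1-\e^{-2t_n})}{1-\e^{-2\delta}}-C\varepsilon L\ge\frac{1-\e^{-2t_n}}2+\frac\delta4-C\varepsilon L .
\]
On the other hand, \eqref{dual} gives
\[
\E Y_n^2\le\E(X^0_{t_n})^2+C\varepsilon=\frac{1-\e^{-2t_n}}2+C\varepsilon .
\]
Comparing the two bounds yields $\varepsilon\ge c\,\delta/L$.
\end{proof}

\end{document}
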